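\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\W}{\mathcal{S}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Weak Links and Adaptation in Changing Environments:\\
A Short Proof of the Star Network Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Acemoglu, Ozdaglar and Pattathil (2023) study agents who track a changing
state through strong and weak links. Their main theorem says that stars
maximize long-run welfare when trembles are rare and weak links recover either
very slowly or very quickly, and that large stars with suitable rates approach
full efficiency. This paper gives a short, self-contained proof for the
dynamics they analyze, in which coordination motives are small and agents act
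on their latest observation. The slow-recovery limit is taken at a fixed
tremble rate. The proof replaces their comparisons of auxiliary Markov chains
with one stationary identity, valid for every network. It also yields an
explicit bound on the welfare loss of a finite star.
\end{abstract}

\section{Introduction}

A society in which everybody does the same thing is slow to notice that
something else has become better. \citet{AOP}, henceforth AOP, ask which
social networks cope best with this problem. Their answer is a star, in which
a strongly linked core is joined by weak links to single agents. Their
Theorem~4 makes two claims. When trembles are rare and used weak links recover
very slowly or very quickly, every network is matched or beaten by a star of
the same size. And with suitable rates, the welfare of a large star tends to
its highest possible value.

This paper proves both claims from one identity. The setting is the process on
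which AOP's proof operates: coordination motives are small enough for each
strongly linked group to act as a unit, and agents act on their latest
observation. Since AOP define the slow-recovery limit by links that never
recover, I take that limit at a fixed tremble rate. None of their results is
used.

\subsection{Main Argument}

Call a strongly linked group an island. Let $D$ be the number of islands
playing the better action minus the number playing the worse one. Only two
things happen to $D$. It rises by $2$ when an island corrects its action,
which occurs at some state-dependent rate $r$. It changes sign when the
environment flips, which occurs at rate $1$ in suitable time units. In the
steady state neither $D$ nor $D^2$ drifts on average, and therefore
\[
\E[D]=\E[r]=-\E[rD].
\]

With rare trembles and fast recovery, this identity determines, to first
order, the total flow of corrections in a connected network, whatever its
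shape. Applied to one island, it caps the flow that island can receive. The
core of a star attains the cap and holds as many agents as possible. With slow
recovery, the identity gives welfare in closed form. In a large star, it shows
that a mistaken core is rarely without a usable link to a leaf that plays the
better action.

\subsection{Related Literature}

The model and the theorem are due to AOP, who build on the weak ties of
\citet{Gra}. I know of no proof other than theirs. It passes through a chain
embedded at payoff shocks, a chain that counts correct islands, a relocation
of agents between islands, and a comparison of two-state chains. I keep two of
their ideas: to separate the number of correct islands from the performance of
the best island, and to use the fact that any activation in a star corrects a
mistaken core. The auxiliary chains and the relocation are no longer needed.
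The proof below also treats three matters that theirs leaves open:
disconnected networks, the error terms as trembles become rare, and the chance
that a large star runs out of usable links.

Setting the drift of a quadratic function to zero is a standard device in
queueing theory; see \citet{Kin} and \citet{ES}. The estimate that rare
trembles keep a population at consensus most of the time is also standard; see
\citet{FI}. Other models of social learning about a changing state include
\citet{MOS}, \citet{LPV} and \citet{DGH}.

\subsection{Rest of the Paper}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:char}
states the identity. Section~\ref{sec:adapt} states the theorem and explains
its scope. Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Network}

A network $G$ has $n\ge2$ agents and two kinds of undirected links, strong and
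weak. An \emph{island} is a connected component of the strong links. Island
$i$ has $n_i$ agents and weight $w_i=n_i/n$.

For $0\le m\le n-2$, the \emph{star} $G_{n,m}$ consists of a \emph{core},
which is an island of $n-m$ agents, and $m$ one-agent islands called
\emph{leaves}. Each leaf has one weak link, which goes to the core. An
\emph{augmented star} is a star with zero or more additional weak links, each
having an end in the core.

\subsection{Actions, Rewards and Information}

Time is continuous. Each agent plays action $0$ or $1$, starting with $0$. The
better action pays one unit more than the other. It is drawn uniformly at time
$0$ and redrawn at \emph{payoff shocks}, which arrive at Poisson rate
$\lambda>0$. An agent also earns $\tau\ge0$ for each strong neighbor who plays
as she does.

A weak link is \emph{dormant} or \emph{inactive}, and starts dormant. It is
\emph{available} if it is dormant and its ends play different actions. When a
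Poisson clock of rate $\gamma>0$ rings, a uniformly chosen available link, if
there is one, is activated and then becomes inactive. Each inactive link
recovers, becoming dormant again, at rate $\phi\in(0,\infty]$. The value
$\phi=\infty$ means that links are always dormant. At rate $\epsilon>0$, a
uniformly chosen agent \emph{trembles} and tries the other action. All clocks
are independent.

An agent learns which action is currently better when she trembles, when one
of her weak links is activated, or when a strong neighbor plays differently
from her.

\subsection{Behavior and Average Welfare}

Each agent maximizes her expected current payoff, given her neighbors' current
actions. If indifferent, she takes the better action when she has just learned
it, and otherwise keeps her action. Two assumptions are maintained throughout.

\begin{description}
\item[(A1)] In the networks compared, $\tau d_{\max}\le1$, where $d_{\max}$ is
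the largest strong degree.
\item[(A2)] An agent forms her belief by Bayes' rule from the state she last
observed and the law of the shocks. She draws no inference from the absence of
news.
\end{description}

Assumption (A1) is AOP's condition for islands to act as units, on which their
proof relies. A star whose core is a path satisfies it for all $\tau\le1/2$.
Assumption (A2) makes precise their premise that an agent's latest observation
summarizes her information. Section~\ref{sec:scope} returns to it.

\emph{Long-run average welfare} $\W^G$ is the limit, as $j\to\infty$, of the
expected fraction of agents who play the better action just before the $j$th
payoff shock.

\section{Equilibrium Characterization}\label{sec:char}

Call island $i$ \emph{right}, and set $\sigma_i=1$, if it plays the better
action. Otherwise call it \emph{wrong} and set $\sigma_i=-1$. A
\emph{correction} is a switch by a wrong island to the better action.

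\begin{lemma}\label{lem:chain}
The members of an island always play the same action. The vector $\sigma$ and
the set of inactive links form a Markov chain with the following transitions.
\begin{itemize}
\item Flip: $\sigma$ becomes $-\sigma$ at rate $\lambda/2$.
\item Tremble: each wrong island $i$ is corrected at rate $\epsilon w_i$.
\item Activation: if some link is available, then at rate $\gamma$ a uniformly
chosen available link becomes inactive and its wrong island is corrected.
\item Recovery: each inactive link becomes dormant at rate $\phi$.
\end{itemize}
The chain has a unique stationary law $\Pp$. With $x_i=\E[\sigma_i]$,
\begin{equation}\label{eq:welfare}
2\W^G-1=\sum_i w_ix_i .
\end{equation}
With the other rates fixed, $\W^G$ tends to its value at $\phi=\infty$ as
$\phi\to\infty$.
\end{lemma}

Welfare does not depend on the unit of time, so we may take $\lambda=2$. Flips
then have rate $1$.

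\begin{lemma}\label{lem:id}
Let $\lambda=2$ and let $H$ be any set of islands. Put
$D=\sum_{i\in H}\sigma_i$, and let $r$ be the total rate of corrections in $H$
in the current state. Then
\begin{equation}\label{eq:id}
\E[D]=\E[r]=-\E[rD],
\qquad\text{and hence}\qquad
(1+\gamma)\,\E[r]=\E[(\gamma-r)D].
\end{equation}
Moreover, for $\phi<\infty$ the number $I$ of inactive links satisfies
\begin{equation}\label{eq:links}
\phi\,\E[I]=\gamma\,\Pp(\text{some link is available}).
\end{equation}
\end{lemma}

Taking $H=\{i\}$ shows that $x_i$ is the long-run rate at which island $i$ is
corrected. In particular $x_i\ge0$. The last form of \eqref{eq:id} is useful
because $\gamma-r$ is at most $\epsilon$ in absolute value whenever the next
activation is sure to correct an island of $H$.

\section{Adaptation to Change}\label{sec:adapt}

\subsection{Most Adaptive Networks}

Parts (a) and (b) below are the first claim of AOP's Theorem~4, and part (c)
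is the second.

\begin{theorem}\label{thm}
Assume (A1) and (A2). In parts (a) and (b), fix $\lambda$, $\gamma$ and any
network $G$ with $n$ agents.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$,
\[
\lim_{\phi\to0}\W^G\le\lim_{\phi\to0}\W^{G_{n,0}}.
\]
If $G$ has $k<n$ islands, the same holds with $G_{n,k-1}$ in place of
$G_{n,0}$.

\item[(b)] There is a star $G_{n,m}$ such that, for all sufficiently small
$\epsilon>0$,
\[
\lim_{\phi\to\infty}\W^G\le\lim_{\phi\to\infty}\W^{G_{n,m}}.
\]
If $n\ge3$ and $G$ is not an augmented star, one can take
$m=\lfloor(n-1)/2\rfloor$, and then $\W^G<\W^{G_{n,m}}$ whenever $\epsilon$
and $1/\phi$ are both sufficiently small.

\item[(c)] If $m\ge1$ and $\epsilon,\lambda\le\gamma$, then for every $\phi$,
\begin{equation}\label{eq:bound}
1-\W^{G_{n,m}}\le\frac mn+\frac\lambda\gamma
+\frac{\gamma}{\epsilon m}\Bigl(3+\frac\lambda\phi\Bigr).
\end{equation}
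In particular, for fixed $\epsilon$ and $\lambda$, welfare tends to $1$ if
$m\to\infty$, $m/n\to0$, $\gamma=\lambda m^{1/2}$ and $\phi=\lambda m^{-1/4}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) compare networks at positive $\epsilon$. This matters
because the welfare of every fixed network tends to $1/2$ as $\epsilon\to0$.
The proof of (b) also shows that, as $\epsilon\to0$ and $\phi\to\infty$,
\begin{equation}\label{eq:exp}
\W^{G_{n,m}}=\frac12+\frac{\epsilon}{2\lambda}
+\epsilon\,\frac{m(n-1-m)(n-2)}{4n^2(\lambda+\gamma)}+o(\epsilon).
\end{equation}
More leaves make diversity last longer, but they leave fewer agents in the
core to benefit from it. In this limit the best compromise is to make about
half of the agents leaves.

The scaling in (c) is the one by which AOP's proof interprets
$\phi\ll\lambda\ll\gamma$. If instead all rates are held fixed while
$m\to\infty$ and $m/n\to0$, then \eqref{eq:bound} bounds the limiting loss by
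$\lambda/\gamma$. This vanishes as $\gamma/\lambda\to\infty$, so that reading
of their claim holds too.

\subsection{Scope of the Theorem}\label{sec:scope}

Two examples explain the conventions adopted above. Neither is used in the
proof of the theorem.

\begin{description}
\item[Example 1] AOP identify $\phi\to0$ with links that never recover, and
part (a) accordingly sends $\phi$ to zero first. If $\epsilon$ and $\phi$
vanish in any other manner, all networks tie at $1/2$ in the limit, so the
weak inequality between limits still holds. But stars are not optimal for
\emph{all} small pairs $(\epsilon,\phi)$. Take two islands of weights $3/4$
and $1/4$, with every possible weak link between them. If $n$ is large,
$\phi=\epsilon n^{-3/2}$ and $\epsilon$ is small, this network beats every
star.

\item[Example 2] In the proof of their Lemma~1, AOP let agents learn from the
absence of news, and argue that this only reinforces the current action.
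Whenever that is so, the process is the one in Lemma~\ref{lem:chain}. It is
not always so: an agent attached to a long chain of islands can infer from
silence that the state has flipped. A restriction such as (A2) is therefore
needed for AOP's process to describe optimal behavior on every network. I make
no claim about equilibria in which silence prompts agents to switch.
\end{description}

\section{Discussion and Conclusions}\label{sec:disc}

In this model an island's advantage over random play is proportional to the
rate at which it is corrected. Comparing networks therefore amounts to asking
how many corrections occur and who receives them. Lemma~\ref{lem:id} answers
both questions in the limits that AOP consider. Two problems outside those
limits remain.

\begin{itemize}
\item Which networks are best to first order in $\epsilon$ when $\phi$ is
fixed, even at a small value?
\item Which networks are best when agents also learn from silence, or when
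coordination motives are strong enough to split an island?
\end{itemize}

\section*{Appendix}

Except in Example~2, time is scaled so that $\lambda=2$.

\subsection*{Proof of Lemma \ref{lem:chain}}

An agent who has just learned the state gains $1$ from the better action and
loses at most $\tau d_{\max}\le1$, so she plays it. Any strong neighbor who
plays otherwise then learns the state too, so the action spreads at once
through the island. At time $t$ after her last observation, an agent assigns
probability $(1+e^{-\lambda t})/2$ to her action being better; before any
observation she assigns $1/2$. Her strong neighbors play the same action, so
she keeps it. A shock changes the better action with probability $1/2$. This
gives the listed transitions.

The state with all islands right and all links dormant can be reached from any
state between two consecutive shocks. So the stationary law is unique, and the
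state just before the $j$th shock converges in law. Poisson arrivals whose
future is independent of a process's past see that process's time averages
\citep{Wol}. The limiting law is therefore $\Pp$, which gives
\eqref{eq:welfare}.

Activations and recoveries balance in the steady state, so
$\Pp(I>0)\le\E[I]\le\gamma/\phi$. The jump rates of $\sigma$ are bounded, and
on $\{I=0\}$ they are those of the chain with $\phi=\infty$. As
$\phi\to\infty$, every limit point of the law of $\sigma$ thus solves that
chain's balance equations, whose solution is unique. \done

\subsection*{Proof of Lemma \ref{lem:id}}

The variable $D$ jumps to $D+2$ at rate $r$ and to $-D$ at rate $1$. So $D$
has drift $2r-2D$, and $D^2$ has drift $4r(D+1)$. The drift of $I$ is
$\gamma\mathbf 1\{\text{some link is available}\}-\phi I$. Each drift has
stationary mean zero. \done

\subsection*{Proof of Theorem \ref{thm}(a)}

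By \eqref{eq:links}, the long-run rate of activations is at most $\phi n^2$.
Island $i$ is wrong with probability $(1-x_i)/2$, so its correction rate is
$x_i=\epsilon w_i(1-x_i)/2+O(\phi)$. Hence
\[
\lim_{\phi\to0}\,(2\W^G-1)=\sum_i\frac{\epsilon w_i^2}{2+\epsilon w_i}
\le\frac{\epsilon}{2+\epsilon},
\]
with equality for $G_{n,0}$. The summand is convex in $w_i$. Among networks
with $k$ islands, the sum is therefore largest at the sizes
$(n-k+1,1,\dots,1)$, which are those of $G_{n,k-1}$. \done

\subsection*{Proof of Theorem \ref{thm}(b)}

Write $\approx$ and $\lesssim$ for equality and inequality up to $o(\epsilon)$
as $(\epsilon,1/\phi)\to(0,0)$, allowing $\phi=\infty$. A \emph{component} is
a connected component of $G$ under both kinds of links. It is \emph{diverse}
if its islands do not all agree.

\medskip\noindent\textbf{Step 1: Diversity is rare.}
Let $M_j$ be the event that at least $j$ components are diverse. Suppose that
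a unit of time contains no flip or tremble, and contains $n$ successive rounds
in which all links recover and then the $\gamma$-clock rings. Each round
corrects an island while diversity remains, so none remains at the end. For
$\epsilon\le1\le\phi$, this scenario has probability at least some constant
$p>0$, from any state. For $j\ge1$, a visit to $M_j$ thus has mean length at
most $1/p$. It can begin only with a tremble in $M_{j-1}$, so
$\Pp(M_j)\le(\epsilon/p)\,\Pp(M_{j-1})$. Together with \eqref{eq:links}, this
gives
\[
\Pp(M_1)=O(\epsilon),\qquad \Pp(M_2)=O(\epsilon^2),\qquad
\Pp(I>0)=O(\epsilon/\phi).
\]
So, outside an event of probability $o(\epsilon)$, all links are dormant and
at most one component is diverse.

\medskip\noindent\textbf{Step 2: The total flow of corrections.}
Fix a component $H$ with $k$ islands and $s$ agents, and put
$\delta=\epsilon s/(2n)$. Let $u$ and $v$ be the probabilities that $H$ is all
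wrong and all right. It becomes all wrong only by a flip from all right, and
ceases to be so by a flip or a tremble. Thus $v=(1+2\delta)u$. Since
$u+v=1-O(\epsilon)$, we get $v-u=2\delta u\approx\delta$.

The rate $r$ is $0$ when $H$ is all right and $2\delta$ when $H$ is all wrong.
When $H$ is diverse, $r=\gamma+O(\epsilon)$ outside the exceptional event of
Step~1. Hence \eqref{eq:id} gives
\[
(1+\gamma)\,\E[r]\approx k\gamma v-k(\gamma-2\delta)u\approx(1+\gamma)k\delta .
\]
The same values of $r$ give $\E[r]\approx\delta+\gamma(1-u-v)$. Therefore
\begin{equation}\label{eq:total}
\sum_{i\in H}x_i\approx k\delta,
\qquad
\gamma(1-2u)\approx(k-1+\gamma)\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: The flow to one island.}
An activation can correct $i\in H$ only when $i$ is wrong and $H$ is not all
wrong. So
\begin{equation}\label{eq:one}
x_i\le\epsilon w_i\,\frac{1-x_i}{2}+\gamma\Bigl(\frac{1-x_i}{2}-u\Bigr).
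\end{equation}
By \eqref{eq:total}, $x_i=O(\epsilon)$. Using \eqref{eq:total} again, and then
$n_i\le s-k+1$, we obtain
\begin{equation}\label{eq:cap}
x_i\lesssim\delta\,\frac{2n_i/s+k-1+\gamma}{2+\gamma}
\le\delta\Bigl(1+\frac{(k-1)(1-2/s)}{2+\gamma}\Bigr).
\end{equation}
Write $\sum_{i\in H}n_ix_i=\sum_{i\in H}x_i+\sum_{i\in H}(n_i-1)x_i$. Apply
\eqref{eq:total} to the first sum and \eqref{eq:cap} to the second, and add
over components:
\begin{equation}\label{eq:final}
2\W^G-1\lesssim\frac{\epsilon}{2n}\sum_H\frac{s_H}{n}\,h(s_H,k_H),
\qquad
h(s,k)=s+\frac{(s-k)(k-1)(1-2/s)}{2+\gamma}.
\end{equation}

In a star, only the core has $n_i>1$, and its size is $n-k+1$. When the core
is wrong, some leaf is right and all links are dormant, activations correct
the core at rate exactly $\gamma$. So for a star \eqref{eq:final} holds with
$\approx$. In the original time units, this is \eqref{eq:exp}.

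\medskip\noindent\textbf{Step 4: Comparison.}
Let $n\ge3$, and suppose that $G$ is not an augmented star. Put
$m=\lfloor(n-1)/2\rfloor$ and $h^*=h(n,m+1)=\max_k h(n,k)$. It suffices to
show that $2\W^G-1$ falls short of $\epsilon h^*/(2n)$ by a positive multiple
of $\epsilon$.

We have $h(s,k)<h(n,k)$ for $k\le s<n$, and $h(n,n)=n<h^*$. So
\eqref{eq:final} gives the shortfall unless $G$ is connected and has an island
$i$ with $n_i\ge2$. In that case $x_i$ has the positive coefficient $n_i-1$
above, and it is enough to find slack of order $\epsilon$ in its bound.

If $n_i<n-k+1$, the second inequality in \eqref{eq:cap} has such slack.
Otherwise all other islands are single agents. Two of them, $a$ and $b$, are
weakly linked, since $G$ is connected and is not an augmented star. Consider
the state in which only $a$ is right and all links are dormant. Its stationary
inflow is at least $(\epsilon/n)(1/2-o(1))$, and its exit rate is at most
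$1+\gamma+\epsilon$. Its probability is therefore at least a positive multiple
of $\epsilon$. In that state an activation picks the link $ab$, and so misses
$i$, with probability at least $n^{-2}$. Thus \eqref{eq:one} has the required
slack. This proves the strict inequality, and Lemma~\ref{lem:chain} lets us
pass to the limit $\phi\to\infty$.

Two cases remain. At $\phi=\infty$, an augmented star has the same welfare as
its underlying star, because the sign of the core and the number of right
leaves follow the same chain in both. If $n=2$ and there are two islands,
\eqref{eq:id} gives
$2\W^G-1=\epsilon\,\Pp(\text{both wrong})\le\epsilon(1-\W^G)$. The star
$G_{2,0}$ satisfies $2\W-1=\epsilon(1-\W)$, so it does at least as well. \done

\subsection*{Proof of Theorem \ref{thm}(c)}

Let $H$ consist of all $k=m+1$ islands, and let $w$ be the weight of the core.
Let $B$ be the event that no link is available. Split it into $B^+$, where the
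core is right, and $B^-$, where the core is wrong.

While the core stays wrong, no link ceases to be available. So $B^-$ is
entered only by a flip from $B^+$. It is left at every flip and at every
tremble in the core. Hence $\Pp(B^+)\ge(1+\epsilon w)\Pp(B^-)$.

On $B^+$ every wrong leaf has an inactive link, so $D\ge k-2I$. On $B^-$ we
have $D\ge-k$. With \eqref{eq:links}, this gives
\[
\E[D\mathbf 1_B]\ge k\bigl(\Pp(B^+)-\Pp(B^-)\bigr)-2\E[I]
\ge k\epsilon w\,\Pp(B^-)-2\gamma/\phi .
\]
Now $\gamma-r$ differs from $\gamma\mathbf 1_B$ by at most $\epsilon$. Also
$r\le\gamma+\epsilon\le2\gamma$ and $\gamma\ge\lambda=2$. So \eqref{eq:id}
gives
\[
3\gamma^2\ge(1+\gamma)\,\E[r]\ge\gamma\,\E[D\mathbf 1_B]-\epsilon k .
\]
Combining the two displays,
\[
w\,\Pp(B^-)\le\frac1\gamma+\frac{\gamma}{\epsilon k}\Bigl(3+\frac2\phi\Bigr).
\]
Outside $B$, a wrong core is corrected at rate at least $\gamma$. Its long-run
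correction rate is $x_{\rm core}\le1$, so
$\Pp(\text{core wrong})\le\Pp(B^-)+1/\gamma$. Therefore
\[
1-\W^{G_{n,m}}\le\frac mn+w\,\Pp(\text{core wrong})
\le\frac mn+\frac2\gamma+\frac{\gamma}{\epsilon m}\Bigl(3+\frac2\phi\Bigr),
\]
which is \eqref{eq:bound} with $\lambda=2$. Under the stated scaling, the
right side of \eqref{eq:bound} is $m/n+O(m^{-1/4})$. This completes the proof
of Theorem~\ref{thm}. \done

\subsection*{Analysis of Example 1}

Trembles produce corrections at rate $\epsilon(1-\W)\le\epsilon/2$. A network
with $L$ weak links therefore has $0\le2\W-1\le\epsilon/2+\phi L$. This proves
the tie at $1/2$. For $\phi=\epsilon n^{-3/2}$, it also shows that every star
has $(2\W-1)/\epsilon\le1/2+n^{-1/2}$.

The two-island network, with $n$ a multiple of $4$, has $L=3n^2/16$. Each
activation ends a disagreement begun by a tremble, so activations have
long-run rate at most $\epsilon$, and $x_i\le2\epsilon$. By \eqref{eq:links},
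some link is available with probability at most $\epsilon/\gamma$, and all
links are inactive with probability at most $\epsilon/(\phi L)\le6n^{-1/2}$.
So with probability at least $1/2-6n^{-1/2}-O(\epsilon)$, both islands are
wrong and some link is dormant.

From such a state, a tremble corrects island $i$ at rate $\epsilon w_i$. With
probability $1-O(\epsilon)$, the next correction comes at the next ring of the
$\gamma$-clock. It goes to $i$ again if the number of intervening flips is
odd, which has probability $q=1/(2+\gamma)$, and to the other island
otherwise. Up to $O(\epsilon)$, the two corrections have expected total weight
$1-q+2q(w_1^2+w_2^2)=1+q/4$. By \eqref{eq:welfare},
\[
(2\W-1)/\epsilon\ge(1/2-6n^{-1/2})(1+q/4)-O(\epsilon).
\]
This exceeds $1/2+n^{-1/2}$ for large $n$ and small $\epsilon$.

\subsection*{Analysis of Example 2}

Take $\tau=0$, $\phi=\infty$, $\gamma=1$ and $\lambda=K^{-2}$. Let
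$V_1,\dots,V_K$ be islands of $N$ agents each, with all weak links between
consecutive islands. A single agent $a$ has one weak link to $V_1$ and one to
another single agent $b$. Suppose that everyone behaves as in
Lemma~\ref{lem:chain}. Condition on $a$'s first two observations, both before
time $1$, being a tremble that moves her to action $1$ and an activation that
passes it to $V_1$. Restart time at the second observation.

Let $\epsilon\to0$ and $N\to\infty$. In this limit there are no other
trembles. While $V_1,\dots,V_K$ disagree, each activation moves the boundary
between the two actions one step along the chain, away from $a$ if action $1$
is better and towards her if not. Once they agree, the next activation
involves $a$.

Now suppose that $a$ hears nothing until time $3K/2$. Without a flip, this
requires fewer than $K$ rings, which has probability exponentially small in
$K$. Two or more flips have probability $O(K^{-2})$. A single flip, falling in
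$[0.8K,0.9K]$, has probability of order $1/K$. Given such a flip, the law of
large numbers keeps the boundary inside the chain until time $3K/2$ with
probability tending to one. So for large $K$, and then large $N$ and small
$\epsilon$, silence makes action $0$ more likely to be better. An agent who
used this information would switch without any news.

\end{document}
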